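\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\allowdisplaybreaks

\begin{document}

\title[Exact reconstruction of volatility in Hilbert space]{Exact reconstruction of volatility from finitely many observations in a Hilbert space setting}
\author{Claude}
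\date{Autonomous unpublished manuscript}

\begin{abstract}
This article shows that the integrated volatility of a Hilbert space-valued stochastic evolution equation can often be computed without error from finitely many observations. Suppose that the semigroup is known and that the noise has $d$ factors, with unknown loadings and unknown stochastic volatility. Under an injectivity condition on the orbits of the loadings, we prove that $d+2$ observations of the mild solution almost surely determine $d$, the entire path of the driving semimartingale between the observation times, and the integrated covariance process. The number $d+2$ is optimal, and on fine grids the condition is necessary. It holds for generic loadings in the Heath-Jarrow-Morton model and for the heat equation on a cube of dimension at least two, but never for the heat equation on an interval. We also obtain a strongly consistent estimator from spatially discrete, inexact data at a fixed number of dates.
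\end{abstract}

\maketitle

\section{Introduction}

The estimation of integrated volatility is usually treated as an asymptotic problem. For a finite-dimensional It\^o semimartingale this is unavoidable, since the path between two observation times is lost. One therefore lets the number $n$ of observations tend to infinity, and the realised covariation converges at the rate $n^{-1/2}$, see \cite{BNS2004} and \cite{JP2012}.

\cite{BSV2022} carried this theory over to processes of the form
\begin{equation}\label{eq:mild}
Y_t=\cS(t)Y_0+\int_0^t\cS(t-s)\,dZ_s,\qquad Z_t=\int_0^t\alpha_s\,ds+\int_0^t\sigma_s\,dW_s,
\end{equation}
in a separable Hilbert space $H$. Here $\cS$ is a strongly continuous semigroup and $W$ is a $Q$-Wiener process. From observations at the times $t_i=i\Delta$ they form the semigroup-adjusted increments
\begin{equation}\label{eq:incr}
\xi_i:=Y_{t_i}-\cS(\Delta)Y_{t_{i-1}}=\int_{t_{i-1}}^{t_i}\cS(t_i-s)\,dZ_s .
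\end{equation}
They show that, as $\Delta\to0$, the sum $\sum_{t_i\le t}\xi_i^{\otimes2}$ converges to the integrated covariance
\[
C_t:=\int_0^t\sigma_sQ\sigma_s^*\,ds .
\]
A central limit theorem at the rate $\Delta^{1/2}$ followed in \cite{BSV2024}. Jumps and the number of factors in the bond market are studied in \cite{Sch2024a,Sch2024b}, and parabolic equations with an unknown generator in \cite{PS2025}. All of these results require the number of observation dates to diverge.

In this paper we show that, for finite-factor noise, a limit in time is typically not needed at all. Suppose that $Z$ is a nondegenerate It\^o process in an unknown subspace $V\subset H$ of unknown dimension $d$. We attach to $V$ a number $\tau(V)\in[0,\infty]$, its \emph{memory}. This is the longest time span over which a smooth $V$-valued forcing can be read off from the final state of the deterministic equation. Our main result says that
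\begin{quote}
if $(d+1)\Delta<\tau(V)$, then $Y_{t_0},\dots,Y_{t_{d+1}}$ almost surely determine $Z_t$ and $C_t$ for all $t\in[0,t_{d+1}]$.
\end{quote}
The semigroup is arbitrary and no smoothness of the loadings is needed. The volatility may depend on the noise and need not have any regularity in time. For instance, three forward curves determine the volatility exactly in a one-factor forward price model whose (unknown) loading is $e^{-ax}/(1+x)$, however far apart the three dates are. We also prove the converse. With $d+1$ observations, with infinitely many factors, or with $\Delta>\tau(V)$, exact estimation is impossible even for constant volatility.

The mechanism is easiest to see when $Z=fX$, with $f\in H$ and $X$ real-valued. Formally $\xi_i=M_i(A)f$, where $A$ is the generator and $M_i(z)=\int_{t_{i-1}}^{t_i}e^{z(t_i-s)}dX_s$ is a random entire function. Hence $M_2(A)\xi_1=M_1(A)\xi_2$, and this relation does not involve $f$. The memory condition makes it essentially the only such relation, so the data determine $M_1/M_2$. The two functions have no common zero and obey lower bounds. This allows us to recover both of them, and with them the path of $X$, up to a constant factor.

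The use of cross relations and coprimeness comes from the blind identification of finite filters in discrete time, see \cite{XLTK1995} and, for several sources, \cite{ALM1997}. In our case the filters are paths of It\^o processes, so that polynomials are replaced by entire functions with infinitely many zeros, and they act through a general semigroup. Exact identification at fixed dates is known for scalar parameters of parabolic equations with a prescribed noise structure, by means of spatial variations, see \cite{PT2007} and \cite{CH2020}. Deterministic sources with separated variables are identified from observations in continuous time in \cite{KLY2021}. We are not aware of an earlier result in which an unknown operator-valued volatility process is recovered from finitely many dates.

Section \ref{sec:prelim} contains the notation and the definition of memory. The main theorem, its converse and two extensions are stated in Section \ref{sec:main}. In Section \ref{sec:appl} we compute the memory for forward curve models and for heat equations. The proofs are given in Section \ref{sec:proofs}, and Section \ref{sec:disc} discusses the scope of the results. Two technical lemmas are proved in the Appendix.

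\section{Notation and preliminary results}\label{sec:prelim}

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\Prob)$ under the usual conditions, and $H$ is a real separable Hilbert space. We write $x\otimes y=\langle x,\cdot\rangle y$, and $\|\cdot\|_{\HS}$ for the Hilbert-Schmidt norm. For $a,b\in\CC^d$ we put $a^\top b=\sum_ja_jb_j$. The generator of $\cS$ is $A$, its growth bound is $\omega_0$, and $R_\lambda=(\lambda-A)^{-1}$ for $\lambda>\omega_0$. We fix $\lambda_0>\omega_0$ and write $R=R_{\lambda_0}$.

The observation times are $t_i=i\Delta$, $i=0,\dots,N$. We set $T=N\Delta$ and $\xi=(\xi_1,\dots,\xi_N)$. The dyadic realised covariations of a path $\zeta$ on $[0,T]$ are
\[
RV^l_t(\zeta)=\sum_{1\le k\le2^lt/T}\big(\zeta_{kT2^{-l}}-\zeta_{(k-1)T2^{-l}}\big)^{\otimes2}.
\]

\subsection{The memory of a factor space}
Let $\cD=C_c^\infty(0,\infty)$. For a scalar function $\phi$, an $\R^d$-valued function $\psi$ and $F\in L(\R^d,H)$, we put
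\[
\hat\phi(z)=\int_0^\infty e^{zu}\phi(u)du,\quad \cS[\phi]=\int_0^\infty\phi(u)\cS(u)du,\quad \cL_F\psi=\int_0^\infty\cS(u)F\psi(u)du .
\]
The transform $\hat\phi$ is also used for compactly supported distributions. It is injective and turns convolutions into products. If $\psi$ is continuously differentiable on $[0,\infty)$ with bounded support, integration by parts gives
\begin{equation}\label{eq:ibp}
(\lambda-A)\cL_F\psi=F\psi(0)+\cL_F(\lambda\psi+\psi').
\end{equation}

\begin{definition}
Let $V\subset H$ be a subspace of dimension $d\in\N$, and let $F\in L(\R^d,H)$ have range $V$. The \emph{memory} of $V$ is
\[
\tau(V)=\sup\big\{t\ge0:\ \cL_F\text{ is injective on }C_c^\infty((0,t);\R^d)\big\}.
\]
\end{definition}

The definition does not depend on the choice of $F$. For $d=1$, finite memory means that the orbit $u\mapsto\cS(u)f$ of a generator $f$ of $V$ is mean-periodic. The memory is zero if $A=0$ or if $H$ is finite-dimensional.

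\subsection{Convolutions along deterministic paths}
Let $\mathcal Z_d$ be the set of continuous paths $\zeta:[0,T]\to H$ with $\zeta_0=0$ whose values span a space of dimension at most $d$. These are the paths $Fx$ with $F\in L(\R^d,H)$, $x\in C([0,T];\R^d)$ and $x_0=0$. All integrals of $C^1$ functions against such paths are defined by integration by parts.

\begin{definition}
A path $\zeta\in\mathcal Z_d$ \emph{explains} $\xi\in H^N$ if
\[
\int_{t_{i-1}}^{t_i}\cS(t_i-s)R\,d\zeta_s=R\xi_i,\qquad i=1,\dots,N.
\]
\end{definition}

The injective operator $R$ only serves to make the integrand differentiable. If the paths of $Z$ lie in $\mathcal Z_d$, then $Z$ almost surely explains the increments \eqref{eq:incr}.

For $x\in C([0,T];\R^d)$, let $\mu_i$ be the $\R^d$-valued distribution $\phi\mapsto\int_{t_{i-1}}^{t_i}\phi(t_i-s)dx_s$. It is supported in $[0,\Delta]$. Its transform
\[
M_i(z):=\hat\mu_i(z)=\int_{t_{i-1}}^{t_i}e^{z(t_i-s)}dx_s\in\CC^d
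\]
is entire and satisfies
\begin{equation}\label{eq:upper}
|M_i(z)|\le\mathrm{const}\cdot(1+|z|)\,e^{\Delta(\re z)_+},\qquad z\in\CC .
\end{equation}
We write $M=(M_1,\dots,M_N)$ for the resulting $d\times N$ matrix function.

\begin{lemma}\label{lem:conv}
If $Fx$ explains $\xi$, then $\cS[\phi]\xi_i=\cL_F(\phi*\mu_i)$ for all $\phi\in\cD$ and all $i$.
\end{lemma}

Since the volatility will be merely predictable, our stochastic integrals need not have densities. We use the following small ball estimate instead. Bounds of this type are known, cf.\ \cite{McN1985} and \cite{AZ2016}. The Appendix contains a short proof.

\begin{lemma}\label{lem:ball}
Let $X$ be a continuous $\R^d$-valued martingale with $d[X]_t=c_t\,dt$, where $K^{-1}I\le c_t\le KI$ for a constant $K\ge1$, and let $\gamma=K^{-2}$. Let $s<t$, and let $k\in C([s,t];\CC^d)\setminus\{0\}$ and $w\in\CC$ be $\mathcal F_s$-measurable. Then $\theta=|\int_s^tk^\top dX-w|/\|k\|_{L^2}$ satisfies
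\[
\Prob(\theta\le\epsilon\mid\mathcal F_s)\le3\epsilon^\gamma\quad\text{for all }\epsilon>0,\qquad \EE[\theta^{-\gamma/2}\mid\mathcal F_s]\le4 .
\]
\end{lemma}

\section{Exact reconstruction}\label{sec:main}

\subsection{Technical assumptions}
Our first assumption describes a $d$-factor model with stochastic volatility.

\begin{assumption}\label{as:factor}
There is a deterministic injective $F\in L(\R^d,H)$, with range $V$, such that $Z=FX$ and
\begin{equation}\label{eq:ito}
X_t=\int_0^tb_s\,ds+\int_0^tc_s^{1/2}dB_s .
\end{equation}
Here $B$ is a $d$-dimensional Brownian motion, $b$ and $c$ are predictable, $c_s$ is positive definite, and almost surely
\[
\int_0^T|b_s|^2ds<\infty,\qquad\sup_{s\le T}\big(\|c_s\|+\|c_s^{-1}\|\big)<\infty .
\]
\end{assumption}

In terms of \eqref{eq:mild}, we have $\alpha_s=Fb_s$ and $\sigma_sQ\sigma_s^*=Fc_sF^*$. No moments are required, and $b$ and $c$ may depend on the past of $Y$.

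\begin{assumption}\label{as:memory}
The sampling step satisfies $(d+1)\Delta<\tau(V)$.
\end{assumption}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:factor} and \ref{as:memory} hold and let $N\ge d+1$. Then, almost surely, $Z$ is the only path in $\mathcal Z_d$ that explains $\xi$.

Moreover, there is a Borel map $\Psi:H^N\to C([0,T];H)$, depending only on $\cS$, $\Delta$ and $N$, such that in every such model we have almost surely
\[
\Psi(\xi)=Z\qquad\text{and}\qquad\lim_{l\to\infty}RV^l_t(\Psi(\xi))=\int_0^t\sigma_sQ\sigma_s^*\,ds\quad\text{for all }t\in[0,T].
\]
\end{theorem}

\begin{remark}
The limit in $l$ uses no further data. The observations also determine $V$, which is the range of $C_T$, and hence $d$. They determine the spot covariance for almost every $t$, and by \eqref{eq:mild} the unobserved states $Y_t$, $t\in[0,T]$. The competing paths in the first assertion are arbitrary. They need not be semimartingale paths and need not satisfy a memory condition.
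\end{remark}

\subsection{Sharpness}
The obstructions to exact estimation already appear for constant volatility. Let $d\in\N\cup\{\infty\}$, and let $U=\R^d$, or $U=\ell^2$ if $d=\infty$. For a Hilbert-Schmidt operator $G:U\to H$, let $\Prob_G$ be the law of $\xi$ when $Z=GB$ with a cylindrical Wiener process $B$ on $U$. We take $Y_0$ deterministic, so that $\xi$ carries all the information. Given an injective Hilbert-Schmidt operator $F:U\to H$ with range $V$, consider the rank-one perturbations
\[
\mathcal P(F)=\{F+\eta\otimes R_\lambda Fe:\ \eta,e\in U,\ \lambda>\omega_0\}.
\]
We call a Borel map $\Phi$ on $H^N$ an \emph{exact estimator on $\mathcal P(F)$} if $\Phi=GG^*$ holds $\Prob_G$-almost surely for each $G\in\mathcal P(F)$.

\begin{theorem}\label{thm:sharp}
Let $\cS$ be any strongly continuous semigroup and let $F$ be as above.
\begin{itemize}
\item[(i)] If $d<\infty$ and $(d+1)\Delta<\tau(V)$, then every $G\in\mathcal P(F)$ satisfies Assumptions \ref{as:factor} and \ref{as:memory}. Hence an exact estimator on $\mathcal P(F)$ exists for $N\ge d+1$.
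\item[(ii)] If $N\le d$, in particular if $d=\infty$, there is no exact estimator on $\mathcal P(F)$.
\item[(iii)] If $d<\infty$ and $\Delta>\tau(V)$, there is $G\in\mathcal P(F)$ with $GG^*\ne FF^*$ such that $\Prob_G$ and $\Prob_F$ are equivalent for every $N$.
\end{itemize}
Consequently, for fixed $N$, an exact estimator on $\mathcal P(F)$ exists for all sufficiently small $\Delta$ if and only if $d<N$ and $\tau(V)>0$.
\end{theorem}

By (i) and (ii), the number $d+2$ of observations in Theorem \ref{thm:main} cannot be lowered, even if $d$ is known.

\subsection{Extension to further drift factors}
The no-arbitrage drift of an interest rate model does not lie in the range of the volatility. For this case we allow factors of finite variation.

\begin{assumption}\label{as:drift}
There are a deterministic injective $F\in L(\R^d,H)$ with range $V$, an integer $d_0\le d$ and an adapted process $\Xi$ such that $\Xi-\Xi_0$ is of the form \eqref{eq:ito}, with $b,c$ as in Assumption \ref{as:factor}, and $Z=FX$ with
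\[
X^j_t=\Xi^j_t-\Xi^j_0\quad(j\le d_0),\qquad X^j_t=\int_0^t\Xi^j_s\,ds\quad(j>d_0).
\]
\end{assumption}

\begin{theorem}\label{thm:drift}
Under Assumptions \ref{as:memory} and \ref{as:drift}, the conclusions of Theorem \ref{thm:main} hold for $N\ge2d$, with the same map $\Psi$.
\end{theorem}

\subsection{Extension to spatially discrete data}
Let $(h_k)_{k\in\N}$ span a dense subspace of $H$. In a space of curves with continuous point evaluations, the $h_k$ may represent the evaluations at a dense sequence of points. Suppose that at stage $m$ we observe real numbers $O^m_{ik}$, $0\le i\le N$, $1\le k\le m$, such that almost surely
\begin{equation}\label{eq:data}
\max_{i,k}\big|O^m_{ik}-\langle Y_{t_i},h_k\rangle\big|\le\epsilon_m\quad\text{for all large }m,
\end{equation}
where $\epsilon_m\to0$ is a known sequence. The errors are otherwise arbitrary.

\begin{theorem}\label{thm:discrete}
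In the setting of Theorem \ref{thm:main} or Theorem \ref{thm:drift}, let $d$ be known and keep $N$ and $\Delta$ fixed. Then there are estimators $\hat C^m$, based on $(O^m_{ik})$, such that
\[
\lim_{m\to\infty}\sup_{t\le T}\|\hat C^m_t-C_t\|_{\HS}=0\qquad\text{almost surely.}
\]
\end{theorem}

\section{Applications}\label{sec:appl}

We identify $F$ with its columns $(f_1,\dots,f_d)\in H^d$, the loadings. A property is called \emph{generic} if it holds on a dense $G_\delta$ subset of $H^d$.

\subsection{Forward curves: the Heath-Jarrow-Morton model}
Let $H=H_\beta$ be the space of \cite{Fil2001}, which consists of the absolutely continuous functions on $\R_+$ with $\|h\|^2=h(0)^2+\int_0^\infty h'(x)^2e^{\beta x}dx<\infty$, where $\beta>0$. Let $\cS(t)h=h(\cdot+t)$.

\begin{proposition}\label{prop:shift}
For the shift semigroup on $H_\beta$ the following holds.
\begin{itemize}
\item[(i)] If $f_j(x)=e^{-a_jx}(1+x)^{-b_j}$ with $\beta/2<a_1<\dots<a_d$ and $b_j>0$, then $\tau(V)=\infty$.
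\item[(ii)] For every $d$, generic loadings have $\dim V=d$ and $\tau(V)=\infty$.
\item[(iii)] If $V$ contains a nonzero quasi-exponential function, that is, a solution of a homogeneous linear differential equation with constant coefficients, then $\tau(V)=0$.
\end{itemize}
\end{proposition}

Forward prices in commodity markets have no drift under the pricing measure, and a market price of risk adds a drift in $V$. Hence Theorem \ref{thm:main} applies, and generically $d+2$ forward curves determine the volatility, for every $\Delta$.

For forward rates, consider one Brownian factor with loading $f(x)=e^{-ax}(1+x)^{-b}$ as in (i) and variance process $v$. The no-arbitrage drift is $v_t\,f\int_0^\cdot f$, and $V=\mathrm{span}\{f,f\int_0^\cdot f\}$ has infinite memory, as we show in the proof of (i). Let $v$ be a strictly positive Heston variance process which is not perfectly correlated with the factor. Then Assumption \ref{as:drift} holds with $d_0=1$ and $d=2$, and five forward curves determine $v_tf^{\otimes2}$ for all $t\in[0,T]$.

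\begin{remark}
Quasi-exponential loadings are those for which a model with constant volatility has a finite-dimensional realisation, see \cite{BG1999}. Such models are thus exceptions to exact reconstruction. \cite{BT2005} show that, under a H\"ormander condition, finitely many Brownian motions spread over infinitely many directions of the curve space. Positive memory says that no information about the noise is lost along the way.
\end{remark}

\subsection{Stochastic heat equations}
Let $A$ be self-adjoint with compact resolvent and distinct eigenvalues $-\nu_k$, where $0<\nu_1<\nu_2<\dots$. Denote the eigenprojections by $\pi_k$. The memory is then governed by a M\"untz condition.

\begin{proposition}\label{prop:heat}
If $\sum_k1/\nu_k<\infty$, every $V$ has memory zero. If $\sum_k1/\nu_k=\infty$, generic loadings have $\dim V=d$ and infinite memory, for every $d$. For a single loading $f$, the memory is infinite if $\sum_{k:\pi_kf\ne0}1/\nu_k=\infty$, and zero otherwise.
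\end{proposition}

Consider the Dirichlet Laplacian on $(0,\pi)^n$. For $n=1$ we have $\nu_k=k^2$, so exact estimation is impossible. For $n\ge2$, the $\nu_k$ include $p+n-2$ for each prime $p\equiv1\pmod4$, since such a prime is a sum of two positive squares. The series therefore diverges, and generically $d+2$ snapshots determine the whole trajectory.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of results in Section \ref{sec:main}}

\subsubsection{A deterministic uniqueness theorem}
For a continuous $\R^d$-valued path $x$ with $x_0=0$ and $N\ge d+1$, set
\[
D(z)=e^{-d\Delta(\re z)_+}\,\big|\det\big(M_1(z),\dots,M_d(z)\big)\big| .
\]
We consider the following three properties.
\begin{itemize}
\item[(a)] $M(z)$ has rank $d$ for every $z\in\CC$.
\item[(b)] There are $p,k>0$ such that $D(z)^{-p}(1+|z|)^{-k}$ is integrable over $\CC$ with respect to area measure.
\item[(c)] There is no $a\in\R^d\setminus\{0\}$ such that $a^\top x$ is continuously differentiable with derivative zero at $t_0,\dots,t_N$.
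\end{itemize}

\begin{proposition}\label{prop:det}
Let $F\in L(\R^d,H)$ be injective, let Assumption \ref{as:memory} hold for its range, and let $x$ satisfy (a), (b) and (c). If $Fx$ explains $\xi$, then no other path in $\mathcal Z_d$ does.
\end{proposition}

\begin{proof}
Let $\tilde F\tilde x\in\mathcal Z_d$ also explain $\xi$, and let $\tilde\mu_i$ and $\tilde M$ belong to $\tilde x$.

\emph{Step 1: $\tilde M=\Lambda M$ for a meromorphic $d\times d$ matrix $\Lambda$.}
We work over the field of meromorphic functions. Let $r\le d$ be the rank of $\tilde M$. By Cramer's rule, $\ker\tilde M$ is spanned by vectors whose entries are zero or, up to sign, $r\times r$ minors of $\tilde M$ (the empty minor being $1$). Such a vector has the form $(\hat\kappa_1,\dots,\hat\kappa_N)$, with real distributions $\kappa_i$ supported in $[0,d\Delta]$ and $\sum_i\kappa_i*\tilde\mu_i=0$.

Choose $\epsilon>0$ with $(d+1)\Delta+\epsilon<\tau(V)$, and a nonzero $\phi\in C_c^\infty(0,\epsilon)$. Applying Lemma \ref{lem:conv} to both paths gives
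\[
\cL_F\Big(\phi*\sum_i\kappa_i*\mu_i\Big)=\sum_i\cS[\phi*\kappa_i]\xi_i=\cL_{\tilde F}\Big(\phi*\sum_i\kappa_i*\tilde\mu_i\Big)=0 .
\]
The argument of $\cL_F$ is a test function on $(0,(d+1)\Delta+\epsilon)$, so it vanishes. Thus $\sum_i\hat\kappa_iM_i=0$, and $\ker\tilde M\subset\ker M$. The two kernels have dimensions $N-r$ and $N-d$, so they coincide. This gives the claim.

\emph{Step 2: $\Lambda$ is a polynomial.}
By (a), near every point some $d\times d$ submatrix of $M$ is invertible. Hence $\Lambda$ is entire. Cramer's rule for the first $d$ columns and \eqref{eq:upper} show that
\[
|\Lambda_{jl}(z)|\le\mathrm{const}\cdot(1+|z|)^dD(z)^{-1}.
\]
The function $|\Lambda_{jl}|^p$ is subharmonic, so its value at $z$ is at most its mean over the unit disc centred at $z$. By (b), this mean is $O((1+|z|)^{dp+k})$. Liouville's theorem yields $\Lambda(z)=\sum_{l=0}^q\Lambda_lz^l$. The coefficients are real, because $M$ and $\tilde M$ are real on $\R$.

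\emph{Step 3: $\Lambda$ is constant.}
For $s\in\R$ put $x^{(i)}_s=x_{(s\vee t_{i-1})\wedge t_i}-x_{t_{i-1}}$, and define $\tilde x^{(i)}$ in the same way. Both functions vanish to the left of $t_{i-1}$. Therefore $\tilde M_i=\Lambda M_i$ means that
\[
\tilde x^{(i)}=\sum_{l=0}^q\Lambda_l\,\partial_s^l x^{(i)}
\]
as distributions on $\R$. Suppose that $q\ge1$ and $\Lambda_q\neq0$, and let $J$ denote integration from $-\infty$. Then
\[
\Lambda_qx^{(i)}=J^q\tilde x^{(i)}-\sum_{l<q}\Lambda_lJ^{q-l}x^{(i)}\in C^1(\R;\R^d).
\]
As $x^{(i)}$ is constant on both sides of $[t_{i-1},t_i]$, the derivative vanishes at $t_{i-1}$ and $t_i$. This holds for all $i$, so a nonzero row of $\Lambda_q$ violates (c). Hence $\Lambda=\Lambda_0$ and $\tilde x=\Lambda_0x$.

\emph{Step 4: $G:=F-\tilde F\Lambda_0$ is zero.}
The path $Gx=Fx-\tilde F\tilde x$ explains $0$. By Lemma \ref{lem:conv}, $\cL_G(\phi*\mu_i)=0$ for all $\phi\in\cD$ and all $i$. Fix $d$ columns of $(\mu_1,\dots,\mu_N)$ and let $\delta$ be their determinant with respect to convolution. Convolving $\phi$ with the cofactors and summing over these columns, we find
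\begin{equation}\label{eq:kill}
\cS[\phi*\delta]g=0\qquad\text{for all }\phi\in\cD\text{ and every column }g\text{ of }G .
\end{equation}
Fix such a $g$, complexify $H$, and let
\[
\mathcal J=\{\psi\in L^2(\R_+,e^{2\lambda_0u}du):\ \cS[\psi]g=0\}.
\]
This subspace is closed, since $\lambda_0>\omega_0$. It is invariant under right translations, and it is nonzero by \eqref{eq:kill}. By the Beurling-Lax theorem (\citealp{Lax1959}), the transform maps every such subspace onto $\Theta H^2$, where $H^2$ is the Hardy space of $\{\re z<\lambda_0\}$ and $\Theta$ is an inner function.

By \eqref{eq:kill}, $\Theta$ divides all the functions $\hat\phi\hat\delta$, where $\hat\delta$ runs through the maximal minors of $M$. These functions have no common zero by (a), so $\Theta$ has no Blaschke factor. They are entire, so $\Theta$ has no singular measure on the boundary line (see \citealp[Chapters 5 and 8]{Hof1962}). Up to a constant, $\Theta(z)=e^{a(z-\lambda_0)}$ for some $a\ge0$. In other words, $\mathcal J$ consists of all functions supported in $[a,\infty)$.

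Letting $\phi$ approach the Dirac mass at $0$, we see that each $\delta$ is supported in $[a,\infty)$. Thus $D(z)$ is at most a polynomial in $|z|$ times $e^{a\re z}$ for $\re z\le0$, and (b) forces $a=0$. So $\cS[\psi]g=0$ for all $\psi$, which gives $g=0$. We conclude that $\tilde F\tilde x=\tilde F\Lambda_0x=Fx$.
\end{proof}

\subsubsection{Verification for It\^o processes}

\begin{proposition}\label{prop:ito}
Under Assumption \ref{as:factor} and for $N\ge d+1$, the path of $X$ almost surely satisfies (a), (b) and (c), and $RV^l(X)\to[X]$ uniformly on $[0,T]$.
\end{proposition}

\begin{proof}
We first localise. For $K\in\N$, replace $c_t$ by $I$ whenever $K^{-1}I\le c_t\le KI$ fails, and replace $b_t$ by $0$ once $\int_0^t|b_s|^2ds\ge K$. The modified processes coincide with $X$ on events that increase to a set of full measure. Girsanov's theorem removes their drift by an equivalent change of measure. We may therefore assume that $X$ is as in Lemma \ref{lem:ball}.

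\emph{Step 1: realised covariation and (c).}
If $t/T$ is dyadic, then $\EE\|RV^l_t(X)-[X]_t\|^2=O(2^{-l})$, so the convergence is almost sure. It is uniform in $t$ by monotonicity and continuity of the limit. Since $[X]_T$ is positive definite, $a^\top X$ has positive quadratic variation for all $a\neq0$ simultaneously. This gives (c).

\emph{Step 2: property (b).}
Fix $z\in\CC$. For $i\le d$, choose an $\mathcal F_{t_{i-1}}$-measurable unit vector $a_i\in\CC^d$ with $a_i^\top M_j(z)=0$ for $j<i$. The modulus of a determinant is the product of the distances of each column from the span of the preceding ones. Therefore
\[
D(z)\ge\prod_{i=1}^de^{-\Delta(\re z)_+}\,|a_i^\top M_i(z)| .
\]
Moreover, there is a constant $\kappa>0$, depending only on $\Delta$, such that
\begin{equation}\label{eq:kernel}
\int_0^\Delta|e^{zu}|^2du\ge\kappa\,(1+|z|)^{-1}e^{2\Delta(\re z)_+}.
\end{equation}
Conditioning successively and using Lemma \ref{lem:ball}, we obtain
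\[
\EE[D(z)^{-\gamma/2}]\le\mathrm{const}\cdot(1+|z|)^{d\gamma/4}.
\]
By Tonelli's theorem, (b) holds almost surely with $p=\gamma/2$ and $k=d+3$.

\emph{Step 3: almost surely, $M_1(z),\dots,M_{d-1}(z)$ are linearly independent for all $z\in\CC$.}
We argue by induction. Let $i\le d-1$, and suppose that the exterior product $v=M_1\wedge\dots\wedge M_{i-1}$ almost surely has no zero (for $i=1$ we put $v=1$). By Step 2, the entire function $h=v\wedge M_i$ does not vanish identically. Fix a closed disc $\mathbb D$, and let $E$ be the event that $h$ has a zero in $\mathbb D$. We must show that $\Prob(E)=0$.

On $E$, let $z_1,\dots,z_L$ be the zeros of $h$ in $\mathbb D$, and let $u_l$ be the first nonzero Taylor coefficient of $h$ at $z_l$. Put
\[
\mathcal N=\bigcup_{l=1}^L\mathcal N_l,\qquad \mathcal N_l=\{e\in\CC^d:\ v(z_l)\wedge e\in\CC u_l\}.
\]
The map $e\mapsto v(z_l)\wedge e$ has a kernel of dimension $i-1$. Hence $\dim\mathcal N_l\le i<d$, and $\mathcal N$ is contained in a union of $L$ hyperplanes.

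The set $\mathcal N$ contains all directions in which $M_i$ can be perturbed without destroying the zeros. More precisely, let $0<\epsilon_m\to0$, let $(e_m)$ be bounded in $\CC^d$, and let $r_m\to0$ uniformly on $\mathbb D$. We claim:
\begin{equation}\label{eq:cone}
\text{if each }v\wedge\big(M_i+\epsilon_m(e_m+r_m)\big)\text{ has a zero }w_m\in\mathbb D,\text{ then }\dist(e_m,\mathcal N)\to0 .
\end{equation}
Indeed, pass to a subsequence along which $e_m\to e$ and $w_m$ converges. The limit of $w_m$ is some $z_l$. If $q$ is the order of this zero, then
\[
v(w_m)\wedge(e_m+r_m(w_m))=-\epsilon_m^{-1}h(w_m)=-\epsilon_m^{-1}(w_m-z_l)^q(u_l+o(1)).
\]
The left side converges to $v(z_l)\wedge e$, which therefore lies in $\CC u_l$. This proves \eqref{eq:cone}.

We now resample the end of the $i$th interval. Let $\Delta>\delta_m\downarrow0$ and let $\mathcal G_m=\sigma(X_s:s\le t_i-\delta_m)$. On an extension of the probability space, let $X^m$ be a path on $[0,t_i]$ whose conditional law given $X$ is the conditional law of $X|_{[0,t_i]}$ given $\mathcal G_m$. Let $M_i^m$ and $E_m$ be defined from $X^m$ as $M_i$ and $E$ are from $X$. The function $v$ is the same for both paths. By continuity of $X$ and martingale convergence, $p_m:=\Prob(E\mid\mathcal G_m)\to\mathbf 1_E$. Hence
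\[
\Prob(E\setminus E_m)=\EE[p_m(1-p_m)]\to0 .
\]
Integration by parts gives $M_i^m=M_i+\delta_m^{1/2}(e_m+r_m)$, where
\[
e_m=\delta_m^{-1/2}(X^m_{t_i}-X_{t_i}),\qquad r_m(z)=\delta_m^{-1/2}z\int_{t_i-\delta_m}^{t_i}e^{z(t_i-s)}(X^m_s-X_s)\,ds .
\]
Here $\EE|e_m|^2\le4dK$ and $\EE\sup_{\mathbb D}|r_m|=O(\delta_m)$. Along a subsequence, $\mathbf 1_{E\setminus E_m}\to0$ and $\sup_{\mathbb D}|r_m|\to0$ almost surely. By \eqref{eq:cone}, $\dist(e_m,\mathcal N)\mathbf 1_{\{|e_m|\le\rho\}}\to0$ almost surely on $E$, for every $\rho$. As $(e_m)$ is tight, it follows that along this subsequence
\begin{equation}\label{eq:close}
\Prob\big(E\cap\{\dist(e_m,\mathcal N)<\epsilon\}\big)\to\Prob(E)\qquad\text{for every }\epsilon>0 .
\end{equation}

On the other hand, Lemma \ref{lem:ball} with a constant kernel gives
\[
\Prob\big(|a^\top(X^m_{t_i}-X_{t_i-\delta_m})-w|<\epsilon\delta_m^{1/2}\ \big|\ X\big)\le3\epsilon^\gamma
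\]
for each unit vector $a\in\CC^d$ and each $w\in\CC$. For a regular conditional law this holds almost surely for all $(a,w)$ in a countable dense set, and then for all $(a,w)$ by Fatou's lemma. We may thus take for $a$ the normals of the $L$ hyperplanes, and $w=a^\top(X_{t_i}-X_{t_i-\delta_m})$. Together with \eqref{eq:close}, this yields $\Prob(E)\le\EE[\mathbf 1_E\min(1,3L\epsilon^\gamma)]$. Letting $\epsilon\to0$ gives $\Prob(E)=0$.

\emph{Step 4: property (a).}
The rank of $M(z)$ can drop only at the zeros of $\det(M_1,\dots,M_d)$. There are at most countably many of these, and they can be enumerated by $\mathcal F_{t_d}$-measurable random variables. At such a zero $z$, choose an $\mathcal F_{t_d}$-measurable unit vector $a$ with $a^\top M_j(z)=0$ for $j\le d-1$. By Lemma \ref{lem:ball}, $a^\top M_{d+1}(z)\ne0$ almost surely. In view of Step 3, the vectors $M_1(z),\dots,M_{d-1}(z),M_{d+1}(z)$ are linearly independent.
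\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}
The uniqueness follows from Propositions \ref{prop:det} and \ref{prop:ito}. It remains to construct $\Psi$.

For $k,r\in\N$, let $\cK_{k,r}$ be the set of tuples $(y_0,\dots,y_N,G,x)$, with $y_i\in H$, $G\in L(\R^k,H)$ and $x\in C([0,T];\R^k)$, such that
\[
\|y_i\|\le r,\qquad\|G\|_{\HS}\le r,\qquad x_0=0,\qquad|x_t-x_s|\le r|t-s|^{1/3},
\]
and such that $Gx$ explains $(y_i-\cS(\Delta)y_{i-1})_{i\le N}$. We use the weak topology for $y_i$ and $G$, and the uniform topology for $x$. All constraints are closed, so $\cK_{k,r}$ is compact and metrisable by the Arzel\`a-Ascoli theorem.

The map sending a tuple to $(y_i-\cS(\Delta)y_{i-1})_{i\le N}$ is continuous into a ball of $H^N$ with the weak topology. A continuous surjection between compact metric spaces has a Borel right inverse (\citealp[Section I.4]{Par1967}). Also, the weak and the norm topology of a separable Hilbert space have the same Borel sets. Given $\xi\in H^N$, take the smallest $k$, and then the smallest $r$, for which $\xi$ lies in the image of $\cK_{k,r}$. Apply the right inverse and put $\Psi(\xi)=Gx$. If there is no such pair, put $\Psi(\xi)=0$. This defines a Borel map.

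Almost surely, $(Y_{t_0},\dots,Y_{t_N},F,X)\in\cK_{d,r}$ for some $r$. Thus $\Psi(\xi)$ belongs to $\mathcal Z_d$ and explains $\xi$, so it equals $Z$. Finally, $RV^l(Z)=F\,RV^l(X)F^*\to F[X]F^*=C$ uniformly. \qed

\subsubsection{Proof of Theorem \ref{thm:sharp}}
\emph{(i)} Let $G=F+\eta\otimes R_\lambda Fe$ and $t<\tau(V)$. Suppose that $\cL_G\phi=0$ for some $\phi\in C_c^\infty((0,t);\R^d)$. We apply $\lambda-A$ and use \eqref{eq:ibp} to get
\[
\cL_F(\phi'+\lambda\phi+\langle\eta,\phi\rangle e)=0 .
\]
Hence $\phi$ solves a homogeneous linear differential equation, and $\phi=0$ since $\phi(0)=0$. So $G$ is injective, and its range has memory at least $\tau(V)$. Theorem \ref{thm:main} applies.

\emph{(ii)} Let $e_1,e_2,\dots$ be the standard basis of $U$. Put $\lambda=\lambda_0$, $f=Fe_1$ and $g=Rf\ne0$. For $\eta\in\R^N\subset U$, let $G_\eta=F+\eta\otimes g$.

We first describe $\Prob_{G_\eta}$ up to equivalence. For $s\in(t_{i-1},t_i]$, let
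\[
\rho_s=\int_{t_{i-1}}^se^{\lambda(s-r)}\langle\eta,dB_r\rangle,\qquad \tilde B_s=B_s-e_1\int_0^s\rho_r\,dr .
\]
Since $(\lambda-A)g=f$, the product rule gives
\[
d\big(\cS(t_i-s)g\,\rho_s\big)=\cS(t_i-s)\big(f\rho_s\,ds+g\langle\eta,dB_s\rangle\big).
\]
Moreover, $d\rho_s=(\lambda+\eta_1)\rho_s\,ds+\langle\eta,d\tilde B_s\rangle$. The increments of the model $G_\eta$ are therefore
\begin{equation}\label{eq:repr}
\xi_i=\int_{t_{i-1}}^{t_i}\cS(t_i-s)F\,d\tilde B_s+h_i(\tilde B,\eta)\,g,
\end{equation}
where, for a path $x$,
\[
h_i(x,\eta)=\sum_{j=1}^N\eta_j\int_{t_{i-1}}^{t_i}e^{(\lambda+\eta_1)(t_i-s)}dx^j_s .
\]
The process $\rho$ is Gaussian with bounded variance, so Novikov's condition holds on short intervals. Hence $\tilde B$ is a cylindrical Wiener process under an equivalent measure. Let $\xi^0$ denote the increments of the model $Z=FB$. By \eqref{eq:repr}, $\Prob_{G_\eta}$ is equivalent to the law of $\xi^0+h(B,\eta)g:=(\xi_i^0+h_i(B,\eta)g)_{i\le N}$.

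Suppose that $\Phi$ is an exact estimator. By Fubini's theorem, almost surely
\begin{equation}\label{eq:fubini}
\Phi\big(\xi^0+h(B,\eta)g\big)=G_\eta G_\eta^*\qquad\text{for Lebesgue-almost all }\eta\in\R^N .
\end{equation}
Choose $a\ne0$ with $(f+ag)^{\otimes2}\ne f^{\otimes2}$. Then $0$ and $ae_1$ have neighbourhoods $\mathcal O_0,\mathcal O_1\subset\R^N$ whose images under $\eta\mapsto G_\eta G_\eta^*$ are disjoint.

Let $x$ be the $\R^N$-valued path starting at $0$ in which only the $i$th coordinate moves during $[t_{i-1},t_i]$. It moves at unit speed for $i\ge2$, and for $i=1$ its speed at time $t_1-u$ is $e^{-(\lambda+a)u}(u-\Delta/2)$. Then $h_i(x,\eta)=\eta_im_i(\eta_1)$, where $m_i>0$ for $i\ge2$ and
\[
m_1(y)=\int_0^\Delta e^{(y-a)u}(u-\Delta/2)\,du .
\]
We have $m_1(0)\ne0$, $m_1(a)=0$ and $m_1'(a)=\Delta^3/12$. Thus $h(x,\cdot)$ vanishes at $0$ and at $ae_1$, and its Jacobian is invertible at both points.

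The map $x\mapsto h(x,\cdot)$ is continuous from the uniform topology to $C^1_{\mathrm{loc}}$. Since Wiener measure has full support, $h(B,\cdot)$ has, with positive probability, a zero with invertible Jacobian in each of $\mathcal O_0$ and $\mathcal O_1$. Local diffeomorphisms preserve null sets. On this event, \eqref{eq:fubini} therefore puts $\Phi(\xi^0+yg)$ in both of the disjoint images, for almost every $y$ near $0\in\R^N$. This is a contradiction.

\emph{(iii)} There is a nonzero $\phi\in C_c^\infty((0,\Delta);\R^d)$ with $\cL_F\phi=0$. Choose $\lambda>\omega_0$ with $e:=\hat\phi(\lambda)\ne0$, and put $\psi(u)=\int_u^\infty e^{\lambda(r-u)}\phi(r)dr$. Then $\psi(0)=e$ and $\psi'+\lambda\psi=-\phi$, and $\psi$ vanishes beyond $\Delta$. By \eqref{eq:ibp},
\[
g:=\cL_F\psi=R_\lambda Fe\neq0 .
\]
Differentiating $e^{-\lambda u}\cS(u)g$, we obtain for $u\in[0,\Delta]$
\[
\cS(u)g=\cL_Fk_u,\qquad k_u(r)=e^{\lambda u}\psi(r)-\mathbf 1_{\{r\le u\}}e^{\lambda(u-r)}e .
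\]
Let $G=F+\epsilon\,e\otimes g$. On $L^2((0,\Delta);\R^d)$ we then have $\cL_G=\cL_F(I+\epsilon\mathcal T)$, where $\mathcal T\chi=\int_0^\Delta\langle e,\chi(u)\rangle k_u\,du$. The operator $\mathcal T$ has a bounded kernel, so it is Hilbert-Schmidt.

Under $\Prob_G$, the increments are independent centred Gaussian variables with covariance $\cL_F\Gamma\cL_F^*$, where $\Gamma=(I+\epsilon\mathcal T)(I+\epsilon\mathcal T)^*$. For small $\epsilon$, the operator $\Gamma$ is positive and invertible, and $\Gamma-I$ is Hilbert-Schmidt. The polar decomposition of $\cL_F$ and the Feldman-H\'ajek theorem (\citealp[Chapter 2]{DPZ2014}) show that $\Prob_G$ and $\Prob_F$ are equivalent. Finally, $GG^*-FF^*$ is a quadratic polynomial in $\epsilon$ with leading coefficient $|e|^2g^{\otimes2}\ne0$. It is thus nonzero for all small $\epsilon\ne0$. \qed

\subsubsection{Proof of Theorem \ref{thm:drift}}
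It suffices to establish the conclusions of Proposition \ref{prop:ito}. After localisation, $\Xi-\Xi_0$ is as in Lemma \ref{lem:ball}. The convergence of $RV^l(X)$ follows as before, since the last $d-d_0$ coordinates are $C^1$.

If $a^\top X$ is $C^1$, then $a_1=\dots=a_{d_0}=0$ and its derivative is $a^\top\Xi$. By successive applications of Lemma \ref{lem:ball}, the vectors $\Xi_{t_1},\dots,\Xi_{t_d}$ are almost surely linearly independent. This gives (c).

For an $\mathcal F_{t_{i-1}}$-measurable unit vector $a$, we have $a^\top M_i(z)=\int_{t_{i-1}}^{t_i}k^\top d\Xi-w$, where $w$ is $\mathcal F_{t_{i-1}}$-measurable and
\[
k_j(t_i-u)=a_je^{zu}\quad(j\le d_0),\qquad k_j(t_i-u)=a_j\frac{e^{zu}-1}{z}\quad(j>d_0).
\]
By \eqref{eq:kernel}, the cosine of the angle between $e^{zu}$ and $1$ in $L^2(0,\Delta)$ is $O(|z|^{-1/2})$. It follows that
\[
\|k\|_{L^2}^2\ge\kappa'(1+|z|)^{-3}e^{2\Delta(\re z)_+}
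\]
for some $\kappa'>0$ and large $|z|$. For bounded $z$ the same holds by continuity. The argument of Step 2 now gives (b).

Finally, the zeros $z$ of $\det(M_1,\dots,M_d)$ are $\mathcal F_{t_d}$-measurable. At each of them, successive applications of Lemma \ref{lem:ball} show that $M_{d+1}(z),\dots,M_{2d}(z)$ are almost surely linearly independent. This gives (a). \qed

\subsubsection{Proof of Theorem \ref{thm:discrete}}
Let $\cK^m_r$ be the set of tuples in $\cK_{d,r}$ with $|O^m_{ik}-\langle y_i,h_k\rangle|\le\epsilon_m$ for all $i$ and all $k\le m$. Let $r_m$ be the smallest $r$ for which this set is nonempty (if there is none, put $\hat C^m=0$). Let $\Pi_l$ be the orthogonal projection onto the span of $h_1,\dots,h_l$. Let $l_m$ be the largest $l\in\{0,\dots,m\}$ for which the paths $\Pi_lGx$ arising from $\cK^m_{r_m}$ form a set of diameter at most $2^{-l}$ in the uniform norm. Select a tuple in $\cK^m_{r_m}$ and define
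\[
\hat C^m=RV^{l_m}(\Pi_{l_m}Gx).
\]
The sets $\cK^m_r$ are compact and have closed graph as functions of the data. The construction can therefore be made measurable by the Kuratowski-Ryll-Nardzewski selection theorem.

Fix an outcome for which \eqref{eq:data} and the almost sure statements in the proof of Theorem \ref{thm:main} hold. Call a tuple \emph{exact} if $y_i=Y_{t_i}$ for all $i$. Every exact tuple has $Gx=Z$. Let $r^*$ be the smallest $r$ for which $\cK_{d,r}$ contains an exact tuple. This tuple lies in $\cK^m_{r^*}$ for all large $m$.

For fixed $r$, every accumulation point of tuples from $\cK^m_r$, as $m\to\infty$, is exact, because the $h_k$ span a dense subspace. By compactness, $r_m=r^*$ for large $m$. For the same reason, $\sup_t\|\Pi_l(Gx_t-Z_t)\|\to0$ uniformly over $\cK^m_{r^*}$, for each fixed $l$. Hence $l_m\to\infty$.

For large $m$ and $l=l_m$, the selected path $\Pi_lGx$ is within $2^{-l}$ of $\Pi_lZ$. The squared increments of their difference over the $2^l$ dyadic intervals thus sum to at most $2^{2-l}$. By the Cauchy-Schwarz inequality, $\hat C^m-\Pi_lRV^l(Z)\Pi_l\to0$ uniformly on $[0,T]$. Finally, $\Pi_lRV^l(Z)\Pi_l=(\Pi_lF)RV^l(X)(\Pi_lF)^*\to C$ uniformly. \qed

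\subsection{Proofs of results in Section \ref{sec:appl}}
Let $\mathcal H_d$ be the set of $F\in H^d$ for which $\cL_F$ is injective on $C_c^\infty((0,\infty);\R^d)$. These are exactly the injective $F$ whose range has infinite memory. For every semigroup, $\mathcal H_d$ is a $G_\delta$ set. Indeed, by mollification, its complement is the union over $m\in\N$ of the sets
\[
\big\{F:\ \cL_F\phi=0\text{ for some }\phi\in H_0^1((0,m);\R^d)\text{ with }\|\phi\|_{L^2}=1,\ \|\phi'\|_{L^2}\le m\big\}.
\]
These sets are closed, because the admissible $\phi$ form a compact subset of $L^2$. For genericity it is therefore enough to prove density.

\subsubsection{Proof of Proposition \ref{prop:shift}}
(i) We have $f_j(x)=\int_0^\infty e^{-wx}\rho_j(w)dw$, where $\rho_j$ is a shifted gamma density which is positive on $(a_j,\infty)$ and zero to the left of $a_j$. Hence
\[
(\cL_F\phi)(x)=\int_0^\infty e^{-wx}\sum_{j=1}^d\hat\phi_j(-w)\rho_j(w)\,dw .
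\]
If this vanishes for all large $x$, then the sum vanishes for almost all $w$. On $(a_1,a_2)$ only the first term is present, so $\phi_1=0$ by analyticity. Repeating the argument gives $\phi=0$.

In the interest rate example, $V$ is spanned by $f$ and $f\int_\cdot^\infty f$. If $\rho$ is the density of $f$, the second function has the density $\rho*(\rho/w)$, which is positive on $(2a,\infty)$ and zero elsewhere. The same proof applies.

(ii) Functions that are eventually constant are dense in $H_\beta$. Let $g_1,\dots,g_d$ be such functions, let $F$ be as in (i), and let $G$ have the columns $g_j+\epsilon f_j$ with $\epsilon>0$. For large $x$, $(\cL_G\phi)(x)$ equals a constant plus $\epsilon(\cL_F\phi)(x)$, and the latter tends to zero. So $\cL_G\phi=0$ implies that $\cL_F\phi$ vanishes for large $x$, and then $\phi=0$. Thus $G\in\mathcal H_d$.

(iii) Let $f\in V\setminus\{0\}$ satisfy $q(\partial)f=0$ for a nonzero real polynomial $q$. For any $t>0$ and any nonzero $\chi\in C_c^\infty(0,t)$, the function $\phi=q(-\partial)\chi$ is nonzero, and $\cS[\phi]f=0$ by integration by parts. \qed

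\subsubsection{Proof of Proposition \ref{prop:heat}}
We have $\pi_k\cL_F\phi=\sum_j\hat\phi_j(-\nu_k)\pi_kf_j$. We use two classical facts about a set $I\subset\N$, cf.\ \cite{LK1971}.

First, let $\sum_{k\in I}1/\nu_k=\infty$. If $\phi\in\cD$ and $\hat\phi(-\nu_k)=0$ for all large $k\in I$, then $\phi=0$. This is the Blaschke condition, since $\hat\phi$ is bounded on the left half-plane.

Second, let $\sum_{k\in I}1/\nu_k<\infty$ and $t>0$. Then some nonzero $\phi\in C_c^\infty(0,t)$ has $\hat\phi(-\nu_k)=0$ for all $k\in I$. To see this, take a nonzero $\chi\in C_c^\infty(t/3,2t/3)$ and put
\[
\hat\phi(z)=\hat\chi(z)\prod_{k\in I,\,k\le k_0}(z+\nu_k)\prod_{k\in I,\,k>k_0}\Big(1-\frac{z^2}{\nu_k^2}\Big)\Big(\frac{\sinh(\sqrt3z/\nu_k)}{\sqrt3z/\nu_k}\Big)^2 .
\]
The last product is bounded by $1$ on the imaginary axis, because $(3+y^2)\sin^2y\le3y^2$. Its exponential type is less than $t/3$ for large $k_0$. The Paley-Wiener theorem gives the claim.

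The first and the last assertion of the proposition follow at once. If $\sum_k1/\nu_k=\infty$, the series diverges along each residue class modulo $d$, by monotonicity. Consider the loadings such that, for all large $k$, $\pi_kf_j\ne0$ holds exactly when $k\equiv j\pmod d$. They are dense in $H^d$, and they belong to $\mathcal H_d$ by the first fact. \qed

\section{Discussion and outlook}\label{sec:disc}

In the limit theory for realised covariation in Hilbert spaces, the semigroup is a nuisance. It distorts the noise within each sampling interval, and this distortion limits the rate of convergence in \cite{BSV2022}. Our results show that the same distortion marks each shock with its arrival time. For finitely many factors with positive memory, nothing is lost by sampling on a sufficiently fine grid, and the error of order $\Delta^{1/2}$ in \cite{BSV2024} is a property of the estimator rather than of the data. By Theorem \ref{thm:discrete}, resolution in space can replace resolution in time.

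The reconstruction is an inverse problem. We expect it to be severely ill-posed for smooth loadings. We have not proved a rate in Theorem \ref{thm:discrete}, and its estimator is not meant as a numerical method. Realised covariation remains robust in situations that we do not cover, such as a drift with infinite-dimensional range or a factor space that moves with the state.

Several questions remain. One is the optimal rate in terms of the spatial precision, under a quantitative form of the memory condition. Another concerns the range $\Delta\le\tau(V)\le(d+1)\Delta$, which our theorems leave undecided. A count of degrees of freedom suggests that a larger finite number of observations suffices whenever $\Delta<\tau(V)$. Finally, it would be of interest to extend Proposition \ref{prop:det} to paths with jumps.

\appendix

\section{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:conv}]
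The semigroup property gives $\cS[\phi]\cS(t_i-s)=\int_0^\infty\phi(u-t_i+s)\cS(u)du$. Hence
\begin{align*}
R\,\cS[\phi]\xi_i&=\int_{t_{i-1}}^{t_i}\Big(\int_0^\infty\phi(u-t_i+s)\cS(u)RF\,du\Big)dx_s\\
&=R\int_0^\infty\cS(u)F\Big(\int_{t_{i-1}}^{t_i}\phi(u-t_i+s)\,dx_s\Big)du=R\,\cL_F(\phi*\mu_i).
\end{align*}
The interchange is permitted because, after integration by parts in $s$, all integrands are continuous with compact support. It remains to cancel $R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
First let $k$ and $w$ be real, with $\|k\|_{L^2}=1$. For $r\in[s,t]$ put
\[
L_r=\int_s^rk^\top dX-w,\qquad q_r=\epsilon^2+\int_r^t|k_u|^2du,\qquad \Gamma_r=q_r^{-\gamma/2}\exp\Big(-\frac{L_r^2}{2Kq_r}\Big).
\]
We have $d[L]_r=\vartheta_r|k_r|^2dr$ with $K^{-1}\le\vartheta_r\le K$. By It\^o's formula, the drift of $\Gamma$ is
\[
\frac{\Gamma_r|k_r|^2}{2}\left[\frac1{q_r}\Big(\gamma-\frac{\vartheta_r}{K}\Big)+\frac{L_r^2}{Kq_r^2}\Big(\frac{\vartheta_r}{K}-1\Big)\right]\le0 .
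\]
So $\Gamma$ is a bounded supermartingale, and $\Gamma_s\le1$. On $\{|L_t|\le\epsilon\}$ we have $\Gamma_t\ge\epsilon^{-\gamma}e^{-1/2}$. The conditional probability of this event is thus at most $e^{1/2}\epsilon^\gamma$.

In the complex case, the real or the imaginary part of $k$ has norm at least $\|k\|_{L^2}/\sqrt2$, and the choice between them is $\mathcal F_s$-measurable. This gives the bound $e^{1/2}(\sqrt2\epsilon)^\gamma\le3\epsilon^\gamma$. Consequently, $\EE[\theta^{-\gamma/2}\mid\mathcal F_s]\le1+\int_1^\infty3y^{-2}dy=4$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abed-Meraim et al.(1997)]{ALM1997}
Abed-Meraim, K., Loubaton, P. \& Moulines, E. (1997), A subspace algorithm for certain blind identification problems, \emph{IEEE Trans. Inform. Theory} \textbf{43}, 499--511.

\bibitem[Armstrong \& Zeitouni(2016)]{AZ2016}
Armstrong, S. N. \& Zeitouni, O. (2016), Local asymptotics for controlled martingales, \emph{Ann. Appl. Probab.} \textbf{26}, 1467--1494.

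\bibitem[Barndorff-Nielsen \& Shephard(2004)]{BNS2004}
Barndorff-Nielsen, O. E. \& Shephard, N. (2004), Econometric analysis of realized covariation, \emph{Econometrica} \textbf{72}, 885--925.

\bibitem[Baudoin \& Teichmann(2005)]{BT2005}
Baudoin, F. \& Teichmann, J. (2005), Hypoellipticity in infinite dimensions and an application in interest rate theory, \emph{Ann. Appl. Probab.} \textbf{15}, 1765--1777.

\bibitem[Benth et al.(2022)]{BSV2022}
Benth, F. E., Schroers, D. \& Veraart, A. E. D. (2022), A weak law of large numbers for realised covariation in a Hilbert space setting, \emph{Stochastic Process. Appl.} \textbf{145}, 241--268.

\bibitem[Benth et al.(2024)]{BSV2024}
Benth, F. E., Schroers, D. \& Veraart, A. E. D. (2024), A feasible central limit theorem for realised covariation of SPDEs in the context of functional data, \emph{Ann. Appl. Probab.} \textbf{34}, 2208--2242.

\bibitem[Bj\"ork \& Gombani(1999)]{BG1999}
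Bj\"ork, T. \& Gombani, A. (1999), Minimal realizations of interest rate models, \emph{Finance Stoch.} \textbf{3}, 413--432.

\bibitem[Cialenco \& Huang(2020)]{CH2020}
Cialenco, I. \& Huang, Y. (2020), A note on parameter estimation for discretely sampled SPDEs, \emph{Stoch. Dyn.} \textbf{20}, 2050016.

\bibitem[Da Prato \& Zabczyk(2014)]{DPZ2014}
Da Prato, G. \& Zabczyk, J. (2014), \emph{Stochastic Equations in Infinite Dimensions}, 2nd edn, Cambridge University Press.

\bibitem[Filipovi\'c(2001)]{Fil2001}
Filipovi\'c, D. (2001), \emph{Consistency Problems for Heath-Jarrow-Morton Interest Rate Models}, Springer.

\bibitem[Hoffman(1962)]{Hof1962}
Hoffman, K. (1962), \emph{Banach Spaces of Analytic Functions}, Prentice-Hall.

\bibitem[Jacod \& Protter(2012)]{JP2012}
Jacod, J. \& Protter, P. (2012), \emph{Discretization of Processes}, Springer.

\bibitem[Kian et al.(2021)]{KLY2021}
Kian, Y., Liu, Y. \& Yamamoto, M. (2021), Uniqueness of inverse source problems for general evolution equations, arXiv:2105.11987.

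\bibitem[Lax(1959)]{Lax1959}
Lax, P. D. (1959), Translation invariant spaces, \emph{Acta Math.} \textbf{101}, 163--178.

\bibitem[Luxemburg \& Korevaar(1971)]{LK1971}
Luxemburg, W. A. J. \& Korevaar, J. (1971), Entire functions and M\"untz-Sz\'asz type approximation, \emph{Trans. Amer. Math. Soc.} \textbf{157}, 23--37.

\bibitem[McNamara(1985)]{McN1985}
McNamara, J. M. (1985), A regularity condition on the transition probability measure of a diffusion process, \emph{Stochastics} \textbf{15}, 161--182.

\bibitem[Parthasarathy(1967)]{Par1967}
Parthasarathy, K. R. (1967), \emph{Probability Measures on Metric Spaces}, Academic Press.

\bibitem[Petersson \& Schroers(2025)]{PS2025}
Petersson, A. \& Schroers, D. (2025), Nonparametric inference for noise covariance kernels in parabolic SPDEs using space-time infill-asymptotics, arXiv:2508.20947.

\bibitem[Posp\'i\v{s}il \& Tribe(2007)]{PT2007}
Posp\'i\v{s}il, J. \& Tribe, R. (2007), Parameter estimates and exact variations for stochastic heat equations driven by space-time white noise, \emph{Stoch. Anal. Appl.} \textbf{25}, 593--611.

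\bibitem[Schroers(2024a)]{Sch2024a}
Schroers, D. (2024a), Robust functional data analysis for stochastic evolution equations in infinite dimensions, arXiv:2401.16286.

\bibitem[Schroers(2024b)]{Sch2024b}
Schroers, D. (2024b), Dynamically consistent analysis of realized covariations in term structure models, arXiv:2406.19412.

\bibitem[Xu et al.(1995)]{XLTK1995}
Xu, G., Liu, H., Tong, L. \& Kailath, T. (1995), A least-squares approach to blind channel identification, \emph{IEEE Trans. Signal Process.} \textbf{43}, 2982--2993.

\end{thebibliography}

\end{document}
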